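# Optimal convergence rate and annealing path of dynamical solvers for the Sherrington–Kirkpatrick model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical Ising solvers access their couplings only through matrix-vector multiplications. Simulations suggest that their energy error on the Sherrington–Kirkpatrick (SK) model decays as a power of the number of multiplications. We determine the best possible decay when the system size tends to infinity first. Among all solvers that use $k$ rounds of multiplications, with any size-independent number per round, the smallest error is $(c_*+o(1))/k$. Here $c_*=\frac12(\int_0^1\sqrt\gamma)^2$, and $\gamma$ is the zero-temperature Parisi order parameter. The optimum is approached with one multiplication per round, injected noise, and overlap steps proportional to $\gamma^{-1/2}$. For Lipschitz machines with bounded gain and temperature and a little noise in the last step, the error after physical time $t$ is at least of order $1/t$, however small the time step. Finally, noiseless simCIM with a fixed small time step and a nondecreasing gain in $[a_*,0]$, $a_*>-2$, has convergence exponent at most $15/16$.

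## I. Introduction

Max-Cut and many other discrete optimization problems amount to minimizing an Ising energy density
$$H(\sigma)=-\frac1{2N}\sum_{ij}\sigma_iJ_{ij}\sigma_j,\qquad \sigma\in\{-1,1\}^N. \tag{1}$$
Ising machines evolve continuous amplitudes and decode $\sigma$ from their signs [2]. Examples are the coherent Ising machine (CIM), its clipped variant simCIM [3], and its digitized variant digCIM. Each iteration consists of one multiplication by $J$ and some single-spin operations.

Zhou, Wong, Wang, Hui, Ebler and Sun [1] studied these machines on the SK model using dynamical mean-field theory (DMFT) and simulations. They fitted the excess decoded energy after $k$ iterations to a power law $k^{-\xi}$. They found $\xi=0.713$ and $0.763$ for simCIM, and $\xi=0.879$ and $0.934$ for digCIM, the larger values being for the best of 30 runs. They also argued that annealing the gain alone is generally suboptimal.

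All four exponents are below one, and the better the machine, the closer its exponent is to one. Is one a limit, or could a better design pass it? The spherical relaxation of (1) suggests that it could, since there the Lanczos method has error of order $k^{-2}$.

In this paper we show that one is the limit and that it is attained, and we find the optimal prefactor (Theorem 1). The lower bound allows arbitrary nonlinearities, schedules, momentum and memory, and any fixed number of interacting replicas. For machines of CIM type we then give a bound in physical time (Theorem 2). For noiseless gain annealing of simCIM we prove a strictly smaller exponent (Theorem 3).

The mechanism is a lag. The output of a solver splits into $k+1$ orthogonal layers, and the field generated by one layer can only influence later layers. A layer of weight $\delta$ at overlap $q$ therefore costs about $\gamma(q)\delta^2/2$ in energy.

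The closest earlier work is the incremental message passing of Montanari [4] and of El Alaoui, Montanari and Sellke [5]. It approaches the ground state under a no-overlap-gap hypothesis, since proved by Lopatto [6] and Chen [7]. The analysis in [5] uses order $\epsilon^{-2}$ iterations for error $\epsilon$, with a constant that depends on regularity bounds for the Parisi solution; see also [8]. Herman et al. [9] recently gave a fully polynomial approximation algorithm. Sels and Morone [10] observed a $1/k$ rate numerically for an optimized semiclassical dynamics. Lower bounds are known for the limiting energy of Lipschitz algorithms [11] and for the number of multiplications needed to find an eigenvector [12]. We know of no earlier determination of the optimal SK rate.

We borrow Gaussian conditioning from Bolthausen [13], the control representation of the Parisi formula from Auffinger and Chen [14], and its use as a dual bound from [5]. The organization of an iteration by depth is related to the tree expansion of Jones and Pesenti [15].

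Section II fixes the setting, and Section III reduces any solver to a single-spin model. Section IV states the optimal rate and derives the lag cost. Section V constructs the optimal path. Section VI treats physical time and gain annealing. The remaining proofs are in the appendices.

## II. Solvers and the Parisi Solution

Let $J$ be symmetric with independent entries $J_{ij}\sim\mathcal N(0,(1+\delta_{ij})/N)$ for $i\le j$. We keep the diagonal for convenience. Its norm tends to zero, so it affects neither limiting energies nor the limits of Lipschitz iterations. Write $\langle x,y\rangle=x\cdot y/N$. The ground-state energy tends to $-P_*$, where $P_*\approx0.7632$.

A **$k$-round solver** has private randomness independent of $J$. In each round it submits at most $m$ vectors and receives their products with $J$. After $k$ rounds it outputs $\sigma\in\{-1,1\}^N$. The vectors and the output are arbitrary measurable functions of the information available. The number $m$ is arbitrary but independent of $N$, and computation between rounds is not counted.

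The **error** of a solver is $P_*+\liminf_{N\to\infty}\mathbb EH(\sigma)$. Let $\epsilon_k$ be the infimum of the error over $k$-round solvers.

We use the following known facts. The Parisi minimizer $\gamma:[0,1)\to[0,\infty)$ is integrable, and [14]
$$\Phi_q+\tfrac12\big(\Phi_{xx}+\gamma\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x|,\qquad P_*=\Phi(0,0)-\tfrac12\int_0^1q\gamma(q)\,dq. \tag{2}$$
The function $\Phi$ is convex and 1-Lipschitz in $x$, and it tends to $|x|$ uniformly as $q\to1$. Its spatial derivatives are bounded and continuous on $[0,q_*]\times\mathbb R$ for each $q_*<1$ [7, Lemmas 3.1 and 3.3]. For a Brownian motion $B$, define
$$dX_q=\gamma(q)\Phi_x(q,X_q)\,dq+dB_q,\qquad X_0=0,\qquad M_q=\Phi_x(q,X_q). \tag{3}$$
By [7, Theorem 1.3 and Proposition 3.2], $\gamma$ is smooth and strictly increasing, $\gamma(0)=0$, and $\mathbb EM_q^2=q$ for all $q<1$. Thus $M$ is a bounded martingale whose limit $M_1$ equals $\pm1$.

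Put $\nu(q)=\int_q^1\gamma$. Appendix A derives the identities
$$\nu(0)=1,\qquad \mathbb E[M_1(B_{q'}-B_q)]=\int_q^{q'}\nu,\qquad P_*=\int_0^1\nu=\int_0^1q\gamma(q)\,dq. \tag{4}$$

## III. Mean-field Description of a Solver

By orthogonalizing, and padding if necessary, we may assume that the submitted vectors $u_1,\dots,u_n$, with $n=km$, are orthonormal for $\langle\cdot,\cdot\rangle$. Let $\Pi_l$ project onto the span of $u_1,\dots,u_l$. With fresh standard Gaussian vectors $\zeta_l$, set
$$Z_l=\Pi_l^\perp Ju_l+\Pi_l\zeta_l. \tag{5}$$
The solver may use $\zeta_l$ once it has received $Ju_l$.

**Lemma 1.** *The vector $Z_l$ is standard Gaussian and independent of the private randomness and of $(Ju_{l'},\zeta_{l'})_{l'<l}$. Moreover,*
$$-H(\sigma)=\sum_{l=1}^n\langle\sigma,u_l\rangle\langle\sigma,Z_l\rangle+O(N^{-1/2})\quad\text{in }L^1. \tag{6}$$

Equation (6) extends the correlation-times-response formula of [1] to arbitrary solvers.

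A **single-spin model of depth $k$** consists of a filtration $\mathcal G_0\subset\mathcal G_1\subset\cdots$ on a probability space, a $\mathcal G_k$-measurable sign $\sigma$, and a linear isometry $f\mapsto\phi[f]$ from $L^2$ into a space of centered jointly Gaussian variables. With $L^2(\mathcal G_{-1})=\{0\}$, we require for every $j\ge0$:

- **(C1)** If $f\in L^2(\mathcal G_{j-1})$, then $\phi[f]$ is $\mathcal G_j$-measurable.
- **(C2)** The family of $\phi[g]$ with $g\perp L^2(\mathcal G_{j-1})$ is independent of $\mathcal G_j$.

Physically, $\phi[f]$ is the cavity field generated by $f$. The **loss** of the model is $\mathcal L=P_*-\mathbb E[\sigma\,\phi[\sigma]]$.

**Lemma 2.** *The error of a $k$-round solver is at least the infimum of $\mathcal L$ over single-spin models of depth $k$.*

Both lemmas are proved in Appendix B.

## IV. Scaling of the Optimal Decoded Energy

**Theorem 1.** *For every $k\ge1$,*
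$$\frac{1-P_*}{2(k+1)}\le\epsilon_k\le\frac1{k+1}. \tag{7}$$
*Furthermore,*
$$\lim_{k\to\infty}k\,\epsilon_k=c_*:=\frac12\Big(\int_0^1\sqrt{\gamma(q)}\,dq\Big)^2. \tag{8}$$
*Both statements also hold if only one multiplication is allowed per round.*

Reaching error $\epsilon$ therefore takes $(c_*+o(1))/\epsilon$ multiplications, and parallel multiplications do not reduce the number of rounds to leading order. Selecting the best of 30 runs is covered by taking $m=30$ and one extra round.

We now prove the lower bound in (7). In a single-spin model, put
$$m_j=\mathbb E[\sigma\mid\mathcal G_j],\qquad q_j=\mathbb Em_j^2,\qquad W_j=\phi[m_j-m_{j-1}],\qquad 0\le j\le k,$$
with $m_{-1}=0$ and $q_{-1}=0$. The intervals $I_j=[q_{j-1},q_j)$ partition $[0,1)$. Write $\delta_j$ for their lengths, and ignore empty intervals. By (C1) and (C2), $W_j$ is a Gaussian of variance $\delta_j$, independent of $\mathcal G_j$ and measurable for $\mathcal G_{j+1}$.

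Build a path $B$ with increment $W_j$ across $I_j$, filling in each interval with an independent Brownian bridge. For $q\in I_j$, let $\mathcal H_q$ be generated by $\mathcal G_j$ and $(B_p)_{p\le q}$. Then $B$ is a Brownian motion for this filtration, and $B_1=\phi[\sigma]$.

Set $L_q=\mathbb E[\sigma\mid\mathcal H_q]$ and $Y_q=B_q+\int_0^q\gamma(p)L_p\,dp$. Itô's formula gives (Appendix A)
$$\mathcal L=\frac12\int_0^1\gamma\,(\mathbb EL_q^2-q)\,dq+\frac12\int_0^1\gamma\,\mathbb E\big(L_q-\Phi_x(q,Y_q)\big)^2dq+\mathbb E\big(|Y_1|-\sigma Y_1\big). \tag{9}$$
The last two terms are nonnegative. The first measures the lag: on $I_j$ we already have $\mathbb EL_q^2\ge q_j$. Hence
$$\mathcal L\ge\frac12\sum_{j=0}^k\int_{I_j}\gamma(q)(q_j-q)\,dq. \tag{10}$$
For each $p\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\sum_j\int_{I_j\cap[p,1]}(q_j-q)\,dq=\frac12\sum_j\big|I_j\cap[p,1]\big|^2\ge\frac{(1-p)^2}{2(k+1)}.$$
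Integrating against $\gamma'(p)\,dp$ and using (4), we obtain
$$\mathcal L\ge\frac1{2(k+1)}\int_0^1(1-q)\gamma(q)\,dq=\frac{1-P_*}{2(k+1)}.$$

For nearly optimal solvers, (10) captures only half of the lag. Appendix C recovers the other half and proves the lower bound in (8).

## V. Optimal Annealing Path

Fix a grid $0=q_{-1}<q_0<\dots<q_k=1$, with intervals $I_j$ of length $\delta_j$. Each spin $i$ builds a path $B^i$ and solves (3) along it to obtain $M^i$.

1. On $I_0$, the paths are private independent Brownian motions.
2. In round $j$, take the vector $\Delta_{j-1}$ of increments of the $M^i$ across $I_{j-1}$. Orthonormalize it against the earlier vectors, submit the result $u_j$, and form $Z_j$ by (5).
3. Extend $B^i$ across $I_j$ with total increment $\sqrt{\delta_j}\,Z_{j,i}$, filled in by a private Brownian bridge.
4. After round $k$, output $\sigma_i=M^i_1$.

This is the scheme of [4,5] with its Euler steps replaced by noise injection. By Lemma 1, the $B^i$ are exactly independent Brownian motions. There is therefore no discretization error and no rounding error.

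The law of large numbers gives $\langle\Delta_j,\Delta_{j'}\rangle\to\delta_j\mathbf 1_{j=j'}$ and $\langle\sigma,\Delta_j\rangle\to\delta_j$. Hence $\langle\sigma,u_j\rangle\to\sqrt{\delta_{j-1}}$. By (4), also $\langle\sigma,Z_j\rangle\to\sqrt{\delta_j}\,\nu_j$, where $\nu_j$ is the mean of $\nu$ on $I_j$. These quantities are uniformly integrable, so (6) shows that the error equals
$$P_*-\sum_{j=1}^k\sqrt{\delta_{j-1}\delta_j}\;\nu_j. \tag{11}$$
For the uniform grid this is $\int_0^{1/(k+1)}\nu\le1/(k+1)$, which completes the proof of (7).

For a general grid, use $P_*=\sum_j\delta_j\nu_j$ and set $\nu_{k+1}=0$. Then (11) becomes
$$\frac12\delta_0\nu_0+\frac12\sum_{j=0}^k\delta_j(\nu_j-\nu_{j+1})+\frac12\sum_{j=1}^k\big(\sqrt{\delta_j}-\sqrt{\delta_{j-1}}\big)^2\nu_j .$$
Take a smooth positive function $g$ on $[0,1]$, and choose the grid so that all the integrals $\int_{I_j}1/g$ are equal. Then $(k+1)\delta_j=g(q_j)\int_0^11/g+O(1/k)$. The last sum is $O(k^{-2})$, and the middle one is a Stieltjes sum for $-d\nu=\gamma\,dq$. Thus $k$ times the error tends to
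$$\frac12\Big(g(0)+\int_0^1g\gamma\Big)\int_0^1\frac1g. \tag{12}$$

Now clip $\gamma^{-1/2}$ to $[\theta,1/\theta]$. Modify it on $[0,\theta^2]$, within the same range, so that its value at zero is $\theta$. This changes each integral in (12) by $O(\theta)$. Approximate the result uniformly by smooth positive functions $g$. As $\theta\to0$, dominated convergence shows that (12) tends to $c_*$. This proves the upper bound in (8).

The limiting path reaches overlap $q$ after a fraction
$$\int_0^q\sqrt\gamma\;\Big/\int_0^1\sqrt\gamma$$
of the rounds. Its cost, a squared length divided by a duration, has the form familiar from finite-time thermodynamics [16].

## VI. Physical Time and Gain Annealing

An analog device applies $J$ continuously, so Theorem 1 does not immediately limit its speed. Consider $K$ steps of size $\eta$, with total time $t=K\eta$:
$$y^{n+1}=x^n+\eta\,(a_nx^n+Jx^n)+\sqrt{2\eta T_n}\,\zeta^n,\qquad x^{n+1}=\varphi(y^{n+1}),\qquad \sigma=\operatorname{sgn}x^K. \tag{13}$$
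The gains $a_n$ and temperatures $T_n$ are deterministic and independent of $N$. The $\zeta^n$ are independent standard Gaussian vectors, and $x^0\in[-1,1]^N$ is independent of $J$ and of the noise. The map $\varphi$ acts on each coordinate, is 1-Lipschitz, and preserves signs.

Clipping to $[-1,1]$ gives simCIM. The choice $\varphi(y)=y/\sqrt{1+2\eta y^2}$ gives the CIM, with its cubic term integrated exactly over each step.

**Theorem 2.** *For every $A>0$ there are $c,t_0>0$, independent of $\eta$, with the following property. If $|a_n|\le A$, $T_n\le A$, $t\ge t_0$ and $\sqrt{2\eta T_{K-1}}\ge e^{-t}$, then the error of (13) is at least $c/t$.*

Appendix D proves this by simulating the whole trajectory in $O(t)$ rounds. Noiseless gain annealing obeys a stronger bound.

**Theorem 3.** *Fix $0<\eta\le1/10$, $a_*>-2$ and $\rho>0$. Run simCIM with $T_n=0$ and any schedule $a_*\le a_0\le\dots\le a_{K-1}\le0$, starting from $x^0=\varphi(\rho\zeta)$ with $\zeta$ standard Gaussian. For $K\ge2$, its error is at least*
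$$c\,K^{-15/16}(\log K)^{-1/2},$$
*where $c>0$ depends only on $\eta$, $a_*$ and $\rho$.*

Such a schedule needs at least $\epsilon^{-16/15+o(1)}$ multiplications to reach error $\epsilon$, against $(c_*+o(1))/\epsilon$ for the optimal solver. The reason lies in the soft (unclipped) spins. Their fraction cannot stay appreciably above $a_n^2/4$, and the dynamics then creates layers only at a sublinear rate. The proof is in Appendix E.

## VII. Conclusion

The best energy error after $k$ rounds of multiplications on the SK model is asymptotic to $c_*/k$. The exponents fitted in [1] are thus close to a ceiling that no choice of nonlinearity, momentum or schedule can pass. The optimal constant is approached along a path whose steps in overlap are proportional to $\gamma^{-1/2}$. The noiseless gain schedules of Theorem 3 are polynomially slower.

Our optimal solver uses the Parisi solution, as do those of [4,5]. We do not prove that simCIM or digCIM converge to the ground-state energy, and we do not expect $15/16$ to be sharp. Whether temperature annealing with a fixed nonlinearity can attain exponent one remains open.

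## Appendix A: Parisi Identities

**Proof of (9).** By (2) and Itô's formula, the drift of $\Phi(q,Y_q)$ is $\frac\gamma2[L_q^2-(L_q-\Phi_x)^2]$. Integrating up to $q_*<1$ and letting $q_*\to1$ gives
$$\mathbb E|Y_1|=\Phi(0,0)+\frac12\int_0^1\gamma\,\mathbb EL_q^2\,dq-\frac12\int_0^1\gamma\,\mathbb E\big(L_q-\Phi_x(q,Y_q)\big)^2dq .$$
Also $\mathbb E[\sigma Y_1]=\mathbb E[\sigma B_1]+\int_0^1\gamma\,\mathbb EL_q^2\,dq$. Subtracting and using (2) gives (9), with left side $P_*-\mathbb E[\sigma B_1]$. The calculation applies to any sign $\sigma$ and any filtration for which $B$ is a Brownian motion.

**Proof of (4).** Let $C_q=\Phi_{xx}(q,X_q)\ge0$. Differentiating (2) and applying Itô's formula gives
$$dM_q=C_q\,dB_q,\qquad dC_q=-\gamma C_q^2\,dq+\Phi_{xxx}\,dB_q.$$
Since $\mathbb EM_q^2=q$, we have $\mathbb EC_q^2=1$. Hence $C_0=1$ and $\mathbb EC_q=1-\int_0^q\gamma$.

Next, $\mathbb E|M_1-M_q|=\mathbb E(1-M_1M_q)=1-q$. Hölder's inequality then gives
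$$\int_q^1\mathbb EC_p\,dp=\mathbb E[(M_1-M_q)(B_1-B_q)]\le\|M_1-M_q\|_{4/3}\,\|B_1-B_q\|_4=O\big((1-q)^{5/4}\big).$$
So $\mathbb EC_q\to0$ as $q\to1$, and $\mathbb EC_q=\nu(q)$. This proves the first two identities.

Convexity and the terminal condition imply $M_1X_1=|X_1|$. For $\sigma=M_1$ we have $L=M$ and $Y=X$, so the right side of (9) vanishes. Therefore $P_*=\mathbb E[M_1B_1]=\int_0^1\nu$, and Fubini's theorem gives the last equality.

## Appendix B: Mean-field Reduction

**Proof of Lemma 1.** Condition on the private randomness and on the data with index below $l$. By induction and rotational invariance, the compression of $J$ to the range of $\Pi_{l-1}^\perp$ is again a Gaussian orthogonal matrix with off-diagonal variance $1/N$.

In a basis beginning with $u_l$, its three blocks are independent. They are $\langle u_l,Ju_l\rangle\sim\mathcal N(0,2/N)$, the vector $\Pi_l^\perp Ju_l\sim\mathcal N(0,\Pi_l^\perp)$, and the next compression. This continues the induction and proves the claim about $Z_l$. The same decomposition gives
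$$-H(\sigma)=\sum_l\langle\sigma,u_l\rangle\langle\sigma,\Pi_l^\perp Ju_l\rangle+\frac12\sum_l\langle\sigma,u_l\rangle^2\langle u_l,Ju_l\rangle+\frac12\langle\Pi_n^\perp\sigma,J\Pi_n^\perp\sigma\rangle .$$
The last term is conditionally centered with variance $O(1/N)$. The second term and each $\langle\sigma,\Pi_l\zeta_l\rangle$ are $O(N^{-1/2})$ in $L^1$. This proves (6).

**Proof of Lemma 2.** Let $\mu_N$ be the empirical law of the rows $(\sigma_i,(u_{l,i},Z_{l,i})_{l\le n})$. With probability tending to one, all its coordinate second moments are at most 2. Such laws form a weakly compact set, on which
$$e(\mu)=\sum_l\mathbb E_\mu[\sigma u_l]\,\mathbb E_\mu[\sigma Z_l]$$
is continuous. The variables $e(\mu_N)$ are bounded in $L^2$. Choose a subsequence that realizes the error and along which $\mu_N$ converges in distribution to a random law $\mu$. By (6), the error is the mean of $P_*-e(\mu)$. It suffices to build, from almost every $\mu$, a model with this loss.

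Under $\mu$, for $j<k$, let $\mathcal F_j$ be generated by the $u_l$ of rounds at most $j+1$ and the $Z_l$ of rounds at most $j$. For $j\ge k$, let it be generated by all the variables, including $\sigma$. Almost surely $\mu$ has two properties.

- The matrix $(\mathbb E[u_lu_{l'}])$ is at most the identity, by Fatou's lemma.
- The $Z_l$ of rounds after $j$ are independent standard Gaussians, independent of $\mathcal F_j$.

For the second property, condition at finite $N$ on the history through round $j$. This fixes the variables that generate $\mathcal F_j$, while the later $Z_l$ have independent standard Gaussian entries. Apply Chebyshev's inequality to a countable determining family of bounded continuous product test functions.

Now adjoin independent standard Gaussians $Z_{n+1},Z_{n+2},\dots$. On the resulting separable space $L^2$, the form
$$\mathbb E[fg]-\sum_{l\le n}\mathbb E[fu_l]\,\mathbb E[gu_l]$$
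is positive semidefinite by the first property. It therefore equals $\sum_{l>n}\beta_l(f)\beta_l(g)$ for some bounded linear functionals $\beta_l$. Define the isometry
$$\phi[f]=\sum_{l\le n}\mathbb E[fu_l]\,Z_l+\sum_{l>n}\beta_l(f)\,Z_l .$$
The added Gaussians are independent of $\sigma$, so $\mathbb E[\sigma\phi[\sigma]]=e(\mu)$.

Let $\mathcal G_j$ be generated by $\mathcal F_j$ and all $\phi[f]$ with $f\in L^2(\mathcal G_{j-1})$. This is an increasing family, and (C1) holds by definition.

To check (C2), call $Z_l$ *late* if it belongs to a round after $j$ or if $l>n$. The late variables are independent of $\mathcal F_j$. Moreover, $\mathcal G_j$ is generated by $\mathcal F_j$ and the late parts of the $\phi[f]$ with $f\in L^2(\mathcal G_{j-1})$.

If $g\perp L^2(\mathcal G_{j-1})$, then $g$ is orthogonal to the $u_l$ of rounds at most $j$. So $\phi[g]$ involves only late variables. It is uncorrelated with each of the late parts above, because $\mathbb E[\phi[f]\phi[g]]=\mathbb E[fg]=0$. Joint Gaussianity gives (C2).

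## Appendix C: The Sharp Constant

We keep the notation of Section IV. Let $\lambda_j$ be the squared norm of the projection of $\sigma$ onto
$$\mathcal V_j=\{hW_j:h\in L^2(\mathcal H_{q_{j-1}})\}.$$
These subspaces are mutually orthogonal.

Fix $q\in I_j$ and put $\tau=q-q_{j-1}$. The bridge on $I_j$ is independent of $\sigma$ and $\mathcal H_{q_{j-1}}$ together, so
$$\mathbb E[\sigma(B_q-B_{q_{j-1}})\mid\mathcal H_{q_{j-1}}]=\frac{\tau}{\delta_j}\,\mathbb E[\sigma W_j\mid\mathcal H_{q_{j-1}}].$$
The projection of $\sigma$ onto $\{h(B_q-B_{q_{j-1}}):h\in L^2(\mathcal H_{q_{j-1}})\}$ thus has squared norm $\tau\lambda_j/\delta_j$. This subspace lies in $L^2(\mathcal H_q)$ and is orthogonal to $L^2(\mathcal G_j)$. Therefore
$$\mathbb EL_q^2-q\ge(\delta_j-\tau)+\frac{\tau\lambda_j}{\delta_j}\ge\min(\delta_j,\lambda_j).$$
Define $\delta(q)=\delta_j$ and $r(q)=\min(1,\lambda_j/\delta_j)$ on $I_j$. Then (9) gives $\mathcal L\ge\frac12\int\gamma r\delta$, while $\int1/\delta\le k+1$. By Cauchy–Schwarz,
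$$(k+1)\,\mathcal L\ge\frac12\Big(\int_0^1\sqrt{\gamma r}\Big)^2. \tag{14}$$
It remains to show that $\sqrt r\to1$ in $L^2[0,1]$ along any sequence of models with $\mathcal L\to0$.

First, (10) gives $\mathcal L\ge\frac12\int_0^{\delta_j}\gamma(p)(\delta_j-p)\,dp$ for every $j$. Since $\gamma>0$ on $(0,1)$, we get $\max_j\delta_j\to0$.

Second, solve (3) with the same Brownian motion $B$. For $q\le q_*<1$,
$$|Y_q-X_q|\le\int_0^1\gamma\,|L_p-\Phi_x(p,Y_p)|\,dp+C(q_*)\int_0^q|Y_p-X_p|\,dp .$$
By (9) and $\int\gamma=1$, the first term has second moment at most $2\mathcal L$. Grönwall's inequality, followed by (9) again, gives $\int_0^{q_*}\gamma\,\mathbb E(L_q-M_q)^2dq\to0$. Since $\mathbb EL_q^2\ge q=\mathbb EM_q^2$, we also have
$$\|\sigma-M_1\|_2\le\|L_q-M_q\|_2+2\sqrt{1-q}.$$
Averaging over $q\in[2q_*-1,q_*]$ and then letting $q_*\to1$ shows that $\|\sigma-M_1\|_2\to0$.

Third, let $S=\sum_jC_{q_{j-1}}W_j$, with $C_q$ as in Appendix A. The process $C_q$ is $L^2$-continuous on $[0,1)$ and has norm one. As the mesh tends to zero, $S-M_1\to0$ in $L^2$. The projection of $S$ onto $\mathcal V_j$ has squared norm exactly $\delta_j$. Hence
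$$\int_0^1(1-\sqrt r)^2\le\sum_j\big(\sqrt{\lambda_j}-\sqrt{\delta_j}\big)^2\le\|\sigma-S\|_2^2\to0 .$$
With (14) and Lemma 2, this gives $\liminf k\epsilon_k\ge c_*$ and completes the proof of Theorem 1.

## Appendix D: The Bound in Physical Time

We use Picard iteration, as in parallel sampling [17]. Let $x_{(0)}^n=y_{(0)}^n=0$. For $r\ge1$, let $(x_{(r)},y_{(r)})$ solve (13) with the same start and noise, but with $Jx^n$ replaced by $Jx^n_{(r-1)}$. This trajectory can be computed in $r$ rounds of $K$ multiplications each.

Fix $J$ with $\|J\|\le3$; the complementary event contributes nothing as $N\to\infty$. Measure vectors by their root mean square over coordinates and private randomness. Set $y^0=x^0$ and $e_r(n)=\|y^n-y^n_{(r)}\|$. From (13),
$$e_0(n)\le b\,(1+A\eta)^n,\qquad b=e^{3t}\sqrt{1+2At}.$$
For $r\ge1$ we have $e_r(0)=0$ and
$$e_r(n+1)\le(1+A\eta)\,e_r(n)+3\eta\,e_{r-1}(n).$$
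Induction gives $e_r(n)\le b(1+A\eta)^n\binom nr(3\eta)^r$. For $r=\lceil(A+23)t\rceil$, this yields
$$e_r(K)\le b\,e^{At}(3et/r)^r\le\sqrt{1+2At}\;e^{-3t}.$$

The vectors $y^K$ and $y^K_{(r)}$ contain the same final Gaussian term. It has amplitude at least $e^{-t}$ and is independent of the other terms. So the expected fraction of coordinates where their signs differ is at most $e^te_r(K)$.

Changing a fraction $f$ of the signs changes $H$ by at most $6\sqrt f$. The error of (13) is therefore at least $\epsilon_r-6(1+2At)^{1/4}e^{-t}$. Theorem 2 now follows from (7).

## Appendix E: Gain Annealing

Here $c$ and $C$ denote positive constants that depend only on $\eta$, $a_*$ and $\rho$. By (7), we may assume that $K$ is large.

We use state evolution for Lipschitz first-order iterations [18]. For fixed $K$, the empirical law of the coordinate trajectories converges in probability, in quadratic Wasserstein distance, to the DMFT process
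$$y^{n+1}=(1+\eta a_n)x^n+\eta\phi^n+\eta\sum_{l<n}G(n,l)x^l,\qquad x^{n+1}=\varphi(y^{n+1}).$$
The field $(\phi^n)$ is centered Gaussian and independent of $\zeta$, with covariance $Q(n,l)=\mathbb E[x^nx^l]$. The response is $G=\mathbb ER$, where $R(n,l)=\partial x^n/\partial\phi^l$ vanishes for $l\ge n$.

By induction $Q$ is nonsingular, since each $x^{n+1}$ depends nontrivially on a fresh Gaussian component of $\phi^n$. For the same reason, $x^K$ has no atom at zero. Orthogonalization and decoding thus pass to the limit. The law $\mu$ of Appendix B is then deterministic, and the error equals the loss of its model. In that model, $x^0$ is $\mathcal G_0$-measurable and $\phi^n=\phi[x^n]$ for $n<K$.

Write $Q_n=Q(n,n)$ and $\mathbf 1_n=\mathbf 1\{|x^n|<1\}$, and let $s_n=\mathbb E\mathbf 1_n$ be the fraction of soft spins. Differentiating the process gives
$$R(n+1,l)=\mathbf 1_{n+1}\Big[(1+\eta a_n)R(n,l)+\eta\,\mathbf 1_{l=n}+\eta\sum_{j<n}G(n,j)R(j,l)\Big]. \tag{15}$$

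**Step 1: positivity.** By (15), $R$ and $G$ are nonnegative. Each $x^n$ is an odd, coordinatewise nondecreasing function of $(\zeta,\phi^0,\dots,\phi^{n-1})$. Pitt's theorem [19] states that nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. Hence $Q(n,l)\ge0$, by induction.

Gaussian integration by parts gives $\mathbb E[x^n\phi^l]=\sum_jG(n,j)Q(j,l)\ge G(n,l)Q_l$. By Cauchy–Schwarz,
$$G(n,l)^2\,Q_l\le Q_n. \tag{16}$$
Next, write the field as $Q(\cdot,n)\phi^n/Q_n$ plus a part independent of $\phi^n$. With that part and $\zeta$ fixed, $y^{n+1}$ increases in $\phi^n$ at rate at least $\eta$. Its density is therefore at most $C/\sqrt{Q_n}$.

**Step 2: growth of the response.** Let $p$ be the probability that $\mathbf 1_n=1$ throughout a window $l<n\le l+\ell$. Define $r_0=1$ and
$$r_{i+1}=(1+\eta a_l)\,r_i+\eta^2p\sum_{i'+i''=i-1}r_{i'}r_{i''}.$$
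For $l\le j<n\le l+\ell$, induction in (15) shows that $R(n,j)\ge\eta r_{n-j-1}$ on that event, and hence $G(n,j)\ge\eta p\,r_{n-j-1}$.

The $r_i$ are the moments of the positive variable $1+\eta a_l+\eta\sqrt p\,z$, where $z$ is semicircular on $[-2,2]$. Keeping only $z\ge2-1/\ell$ gives
$$G(l+\ell,l)\ge c\,p\,\ell^{-3/2}(1+\eta\kappa)^\ell,\qquad \kappa=2\sqrt p+a_l. \tag{17}$$

**Step 3: the amplitudes do not collapse.** We have $G(n+1,n)=\eta s_{n+1}\ge\eta(1-Q_{n+1})$. So either $Q_{n+1}\ge1/2$, or (16) applies with $G\ge\eta/2$. In both cases $Q_{n+1}\ge\eta^2Q_n/4$.

Choose $p_0<1$ with $2\sqrt{p_0}+a_*>0$. Then choose $\ell_0$ so that the right side of (17) is at least one when $\ell=\ell_0$ and $p\ge p_0$. If $Q_n\le(1-p_0)/\ell_0$ throughout the window, then $p\ge p_0$, and (16) gives $Q_{l+\ell_0}\ge Q_l$. Otherwise the one-step bound gives $Q_{l+\ell_0}\ge c$.

It follows that $Q_n\ge c$ for all $n$. Consequently $G\le C$, and all the densities of the $y^n$ are at most $C$. If $\kappa>0$, then $p\ge\kappa^2/4$ because $a_l\le0$. So (17) implies, for $\ell\ge2$,
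$$\kappa\le C\,\frac{\log\ell}{\ell}. \tag{18}$$

**Step 4: the fraction of soft spins.** At finite $N$, each step is a projected gradient step for $F_n(x)=-\frac12\langle x,(J+a_n)x\rangle$. When $\|J\|\le3$, it lowers $F_n$ by at least $(1/\eta-5/2)\langle x^{n+1}-x^n,x^{n+1}-x^n\rangle$. Moreover $F_{n+1}\le F_n$, and $|F_n|\le5/2$ on the cube. The squared increments of $x^n$ therefore have a bounded sum. By (13) and the monotonicity of the gain, so do those of $y^n$. In the limit,
$$\sum_{n=1}^{K-1}\mathbb E(y^{n+1}-y^n)^2\le C.$$

For $1\le n\le K-\ell$, take the window $n\le j<n+\ell$. Let $d_n$ be the sum of the mean squared increments of $y$ within it, so that $\sum_nd_n\le C\ell$. For any $h>0$, the probability that $\mathbf 1_j$ changes within the window is at most
$$\mathbb P\big(\big||y^n|-1\big|\le h\big)+\ell d_n/h^2\le Ch+\ell d_n/h^2.$$
Optimizing over $h$, we see that $\bar s_n=\max(s_n,s_{n+1})$ is at most $p+C(\ell d_n)^{1/3}$. By (18),
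$$\big(2\sqrt{\bar s_n}+a_n\big)_+\le C\frac{\log\ell}\ell+(a_n-a_{n-1})+C(\ell d_n)^{1/6}.$$
Sum over $n$ using Jensen's inequality, bound each omitted term by 2, and take $\ell=\lceil K^{1/8}\rceil$. The result is
$$\Lambda:=\sum_{n<K}\big(2\sqrt{\bar s_n}+a_n\big)_+\le CK^{7/8}\log K. \tag{19}$$

**Step 5: depth grows slowly.** Let $D_j$ be the Gram matrix of the variables $x^n-\mathbb E[x^n\mid\mathcal G_j]$, for $0\le n\le K$. Then $D_0\preceq Q$. By (C1) and (C2), the field is conditionally Gaussian given $\mathcal G_{j+1}$, with covariance $D_j$. The Gaussian Poincaré inequality gives $D_{j+1}\preceq\mathbb E[RD_jR^{\mathsf T}]$. Thus $D_j\preceq S_j$, where
$$S_0=Q,\qquad S_{j+1}=\mathbb E[RS_jR^{\mathsf T}].$$

Put $w_j(n)=\sqrt{S_j(n,n)}$. For $j\ge1$, realize $S_j$ as the Gram matrix of $v=R\psi$, where $\psi\sim\mathcal N(0,S_{j-1})$ is independent of the spin process. By (15),
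$$v^{n+1}=\mathbf 1_{n+1}\big[(1+\eta a_n)v^n+\eta\psi^n+\eta(Gv)^n\big].$$
The row $R(n,\cdot)$ vanishes unless $\mathbf 1_n=1$. Cauchy–Schwarz therefore gives
$$\|(Gv)^n\|_2^2=(GS_jG^{\mathsf T})(n,n)\le s_n\,S_{j+1}(n,n).$$
We obtain a discrete heat inequality in the depth variable:
$$w_j(n+1)\le(1+\eta a_n)\,w_j(n)+\eta\sqrt{\bar s_n}\,\big(w_{j-1}(n)+w_{j+1}(n)\big).$$
Its boundary values satisfy $w_0(n)\le1$, and $w_j(0)=0$ for $j\ge1$. For $0<\theta\le1$, induction on $n$ gives
$$w_j(K)\le e^{-\theta j}\prod_{n<K}\max\big(1,\;1+\eta a_n+2\eta\sqrt{\bar s_n}\cosh\theta\big)\le e^{-\theta j+\Lambda+K\theta^2}.$$
Take $\theta=K^{-1/16}\sqrt{\log K}$ and $j=\lceil CK^{15/16}\sqrt{\log K}\rceil$ with $C$ large. By (19),
$$\big\|x^K-\mathbb E[x^K\mid\mathcal G_j]\big\|_2\le1/K.$$

**Step 6: the lag cost.** Since $|x^K|\le1$ and $\sigma=\operatorname{sgn}x^K$,
$$\sqrt{q_j}\ge\mathbb E\big[\sigma\,\mathbb E[x^K\mid\mathcal G_j]\big]\ge\mathbb E|x^K|-1/K\ge Q_K-1/K\ge c .$$
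At most $j+1$ of the intervals in (10) cover $[q_j/2,q_j)$. Restricting (10) to this range and applying Cauchy–Schwarz gives
$$\mathcal L\ge\frac{\gamma(q_j/2)\,q_j^2}{16(j+1)}\ge c\,K^{-15/16}(\log K)^{-1/2}.$$
This proves Theorem 3.
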